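# On the Control Input of Model Predictive Funnel Control near the Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model predictive funnel control (MPFC) steers the output of a nonlinear system to zero by repeatedly optimizing a shrinking funnel. We ask whether the input tends to zero as well. We consider continuously differentiable systems with known control direction, a positive definite input weight $R$, and output constraints that are inactive near the origin. For control-affine systems whose input matrix $B$ is definite at the origin, and under exact optimization, the answer is negative unless the run terminates in finite time. Termination is impossible for small nonzero initial values. The input peaks at every late sampling time, with asymptotic height $\langle v,Bv\rangle/(H\langle v,Rv\rangle)$, where $v$ is the direction of the output and $H$ is the horizon. For small outputs and fast sampling, the scheme becomes a unit-vector sliding mode controller. For the standard gain function, we determine the sharp order of the optimization error at which the peaks can disappear, and we show that a cubic actuator can make them unbounded. Changing one exponent in the cost makes the input of the control-affine closed loop decay exponentially.

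## 1 Introduction

We study the long-time behavior of the input generated by *model predictive funnel control* (MPFC), a scheme due to Göbel, Dennstädt, Lanza, Worthmann, Berger and Damm [1]. It has two layers:

- A feedback law keeps the output in a funnel of radius $c(T-t)$.
- An optimizer reselects $(c,T)$ at each sampling time. It minimizes a predicted quadratic cost plus the slope $c$.

**Funnel control** goes back to [2]; see [3] for a large class of nonlinear systems. Its gain is singular on the funnel boundary, so a central part of every result is a bound on the input. For a single funnel that closes in finite time, such a bound is proved in [4]. It depends on the initial distance from the boundary. In MPFC, the optimizer chooses this distance anew in every step.

**Model predictive control** (MPC) with an equilibrium endpoint constraint is classical [5]. Along these lines, [1] proves feasibility of MPFC, finite closed-loop costs and, for a positive definite output weight, convergence of the output. It gives neither a convergence rate nor an input bound that is uniform in time. Its simulation shows increased input values near the funnel boundary.

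We determine the input asymptotically. Throughout, the control direction is known, the model is exact, the input weight is positive definite, the gain is proportional to $c$, and the outer funnel is bounded away from zero. The results concern runs that do not terminate in finite time. At the optimization accuracies considered, these include all runs with small nonzero initial value.

- **Persistent peaks.** For $\dot y=F(y)-G(y)u$, where $B=G(0)$ has positive definite symmetric part, exact optimization gives
$$u(t_i)=\left(\frac{\langle v_i,Bv_i\rangle}{H\langle v_i,Rv_i\rangle}+o(1)\right)v_i,\qquad v_i=\frac{y(t_i)}{\|y(t_i)\|},$$
although $y$ decays exponentially. The formula involves neither the drift, the output weight, the step size, nor the shape of the gain (Theorem 7).
- **A remedy.** If the penalty $c$ is replaced by $c^p$ with $0<p<2$, these peaks have the order $\|y(t_i)\|^{p-1}$. The cost in [1] thus lies exactly between unbounded and vanishing inputs (Theorem 7).
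- **Inexact optimization.** For $p=1$ and the standard gain, the peaks persist under optimization errors $O(\|y\|^2)$, and this order is sharp. With errors $o(\|y\|^2)$, a nonlinear actuator can make the input unbounded (Theorem 8 and Section 5).
- **Fast sampling.** In the setting of the first item, the rescaled closed loop converges to a unit-vector sliding mode system as first the step size and then the initial value tend to zero (Theorem 9).

Some related effects are known. Input spikes occur in simulations of ordinary funnel control [6]. *Funnel MPC* [6–8] optimizes the input itself within a fixed funnel and imposes an input bound as a constraint, so the mechanism studied here does not arise there. MPC can produce discontinuous feedback for systems that admit no continuous stabilizer [9], and costs of linear growth can cause dead-beat or idle behavior [10]. The discontinuity found here appears already for $\dot y=-u$, and it is not accompanied by finite-time convergence. For unit-vector control we refer to [11]. In the proofs, we parametrize a fast transient by the distance travelled, a device familiar from impulsive control [12].

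**Nomenclature.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. The letter $C$ denotes positive constants that may change from line to line and depend only on the data $f,\alpha,Q,R,H,p$ introduced below. In particular, they do not depend on the step size. We write $a\asymp b$ if $b/C\le a\le Cb$.

## 2 System class and problem formulation

Consider the system
$$\dot y(t)=f(y(t),u(t)),\qquad y(t),u(t)\in\mathbb R^m. \tag{1}$$

**Definition 1** (System class $\mathcal S_q$). Let $q\ge1$ and $\mu(k):=k(1+k)^{q-1}$. System (1) belongs to $\mathcal S_q$ if $f\in\mathcal C^1(\mathbb R^m\times\mathbb R^m;\mathbb R^m)$, $f(0,0)=0$, and there are $\beta\in(0,\frac12]$ and $M\ge1$ such that, for all $\|y\|\le1$ and $u\in\mathbb R^m$,
$$\langle u,f(0,u)\rangle\le-\beta\|u\|\mu(\|u\|),\quad \|\partial_uf(y,u)\|\le M(1+\|u\|)^{q-1},\quad \|\partial_yf(y,u)\|\le M(1+\|u\|)^{q}.$$

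This is a local, quantitative form of the high-gain property used in [1], with known control direction. The opposite direction is covered by the substitution $u\mapsto-u$. Set $B:=-\partial_uf(0,0)$. For unit vectors $v$ and $k\ge0$, the definition gives
$$\langle v,Bv\rangle\ge\beta,\qquad \beta\mu(k)\le-\langle v,f(0,kv)\rangle\le\|f(0,kv)\|\le M\mu(k). \tag{2}$$
The class $\mathcal S_1$ contains every control-affine system
$$\dot y=F(y)-G(y)u,\qquad F,G\in\mathcal C^1,\quad F(0)=0,\quad G(0)+G(0)^\top\text{ positive definite}. \tag{3}$$

Since $f(0,0)=0$, no input is needed to hold the system at the origin. Our aim is to decide whether the input produced by MPFC tends to zero and, if it does not, to describe its limit behavior.

## 3 Control Methodology

We recall the two layers of the scheme. A horizon $H>0$ is fixed throughout.

### 3.1 Exact Funnel Control

Let $\alpha\in\mathcal C^1([0,1);[2,\infty))$ be a bijection. Then $\alpha'\ge0$. We call $\alpha(x)=2/(1-x)$ the *standard gain*. For $c,T>0$ and an initial value $\hat y$ with $\|\hat y\|<cT$, consider the feedback
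$$u(\tau)=c\,\alpha(\|w\|^2)\,w,\qquad w=\frac{y(\tau)}{c(T-\tau)},\qquad \tau\in[0,T). \tag{4}$$
This is the controller of [1, 4] with $N=\mathrm{id}$ and $\alpha_c=c\alpha$. The input points in the direction of $y$ and has norm $c\,g(\|w\|)$, where
$$g(x):=x\,\alpha(x^2)\ge 2x .$$
The function $g$ is increasing and tends to infinity as $x\to1$.

In the logarithmic time $s=\log\frac{T}{T-\tau}$, with remaining time $\sigma:=T-\tau=Te^{-s}$, the closed loop reads
$$\frac{dw}{ds}=w+\frac1c f\bigl(c\sigma w,\;c\,\alpha(\|w\|^2)w\bigr). \tag{5}$$
For $w\neq0$, write $w=xv$ with $x=\|w\|$, and set
$$k:=c\,g(x),\qquad y=c\sigma xv,\qquad u=kv,\qquad a:=-\langle v,f(y,u)\rangle-cx. \tag{6}$$
Then $dx/ds=-a/c$.

**Lemma 2.** *Let (1) belong to $\mathcal S_q$. There are $r_-\in(\frac12,1)$ and $\bar c\in(0,1]$ such that the following holds for $c<\bar c$, $T<2H$ and $r:=\|\hat y\|/(cT)<1$. The closed loop (1), (4) has a unique solution on $[0,T)$, and $\|w\|\le\max\{r,r_-\}$. If $r\ge r_-$, then, for $\tau\in(0,T)$,*
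$$\|y(\tau)\|\le\Bigl(1-\frac\tau T\Bigr)\|\hat y\|,\qquad \|u(\tau)\|\le\min\Bigl\{\|u(0)\|,\frac{C\|\hat y\|}{\tau}\Bigr\}. \tag{7}$$

*Proof.* Take $\bar c\le1/(2H)$, so that $\|y\|\le2Hc\le1$ in (6). We have
$$\|y\|(1+k)^q\le 2H\Bigl(c+\frac1{g(x)}\Bigr)\mu(k),\qquad cx\le\frac{\mu(k)}{g(x)}. \tag{8}$$
Choose $r_-$ and $\bar c$ such that $(2HM+1)(\bar c+1/g(r_-))\le\beta/2$. For $x\ge r_-$, the bound on $\partial_yf$ and (8) yield
$$\bigl|a+\langle v,f(0,kv)\rangle\bigr|\le(2HM+1)\Bigl(c+\frac1{g(x)}\Bigr)\mu(k)\le\frac\beta2\mu(k). \tag{9}$$
By (2), it follows that
$$a\ge\frac\beta2\mu(k)\quad\text{and}\quad \frac{dx}{ds}\le-\frac\beta2 g(x)\qquad\text{for }x\ge r_-. \tag{10}$$
Hence every closed ball about the origin with radius in $[r_-,1)$ is forward invariant for (5). As (5) has a $\mathcal C^1$ right-hand side, the solution is unique and exists for all $s\ge0$.

Let $r\ge r_-$. Then $\|w\|\le r$, which gives the first inequality in (7) and $\|u(\tau)\|\le\|u(0)\|$. If $x(s)\le r_-$, then $\|u(\tau)\|\le g(r_-)\,cT/\tau$. Otherwise $x$ decreases on $[0,s]$, and (10) gives $\frac\beta2 s\,g(x(s))\le1$. Since $s\ge\tau/T$, this implies $\|u(\tau)\|\le2cT/(\beta\tau)$. In both cases, $cT\le2\|\hat y\|$ completes the proof. ∎

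### 3.2 Model Predictive Funnel Control (MPFC)

Let $Q$ be symmetric positive semi-definite, let $R$ be symmetric positive definite, and set $\ell(y,u):=\langle y,Qy\rangle+\langle u,Ru\rangle$. Fix $p\in(0,2)$. Along the solution of (1), (4) starting at $\hat y$, define
$$J(\hat y,c,T):=L+c^p,\qquad L:=\int_0^T\ell(y(\tau),u(\tau))\,d\tau .$$
We set $J=\infty$ if the solution does not exist inside the funnel on all of $[0,T)$. The cost of [1] is the case $p=1$.

Let $\psi\colon\mathbb R_{\ge0}\to(0,\infty]$ be an outer funnel with $\inf\psi>0$. A pair $(c,T)\in\mathbb R_{>0}\times(0,H]$ is *feasible* at $(t,\hat y)$ if $\|\hat y\|<cT$ and $c(T-\tau)\le\psi(t+\tau)$ for all $\tau\in[0,T)$. The infimum of $J$ over the feasible pairs is $V(t,\hat y)$. We call $J-V$ the *gap* of a pair.

**Algorithm 3** (MPFC, cf. [1, Alg. 4]). Choose a step size $h$ with $H/h\in\mathbb N_{\ge2}$ and a *tolerance* $\varepsilon\colon\mathbb R_{>0}\to\mathbb R_{\ge0}$. Let $y(0)\ne0$. At the times $t_i=ih$, $i\in\mathbb N_0$, do the following.

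1. Measure $\hat y_i=y(t_i)$ and set $\rho_i=\|\hat y_i\|$.
2. Select a feasible pair $(c_i,T_i)$ of finite cost whose gap is at most $\varepsilon(\rho_i)$. For $i\ge1$, require in addition
$$J(\hat y_i,c_i,T_i)\le J(\hat y_i,c_{i-1},T_{i-1}-h). \tag{11}$$
3. Apply (4) with these parameters and $\tau=t-t_i$ on $[t_i,t_{i+1})$. If $T_i\le h$, the output reaches zero at $t_i+T_i$. The input is then switched off and the run *terminates*.

The tolerance specifies the accuracy of the optimizer, which is left free in [1]. We speak of *exact optimization* if $\varepsilon(\rho)=0$ for all small $\rho$. The shifted pair in (11) is feasible. Hence (11) can always be met by taking the cheaper of the shifted pair and a pair with sufficiently small gap. In particular, minimizers satisfy (11).

## 4 Main Results

Theorem 6 describes the optimal funnel for small outputs, and Theorem 7 draws the consequences for the closed loop. Theorems 8 and 9 treat inexact optimization and fast sampling.

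All four rest on an estimate for the derivatives of $L$ that holds uniformly up to the funnel boundary. We first consider solutions that start away from the boundary. Set $r_+:=(1+r_-)/2$. For the solution of (5) with $w(0)=\hat w$, write $L=c^2\Lambda(\hat w,T,c)$, that is,
$$\Lambda(\hat w,T,c)=\int_0^\infty\sigma\,\ell\bigl(\sigma w,\alpha(\|w\|^2)w\bigr)\,ds. \tag{12}$$

**Lemma 4.** *Let (1) belong to $\mathcal S_q$. After decreasing $\bar c$, the function $\Lambda$ is continuously differentiable on the set $\{\|\hat w\|<r_+,\ 0<T<2H,\ 0<c<\bar c\}$. Moreover, $\Lambda$, $\partial_{\hat w}\Lambda$, $T\partial_T\Lambda$ and $c\,\partial_c\Lambda$ are bounded on this set.*

*Proof.* The integrand in (12) carries the factor $e^{-s}$. We show that the sensitivities of $w$ grow at an exponential rate smaller than one.

*Step 1:* We set up the variational equation. By Lemma 2, $\|w\|\le r_+$, so $\|y\|+\|u\|\le Cc$. Let $\eta$ be the supremum of $\|\partial_uf+B\|$ over $\|y\|+\|u\|\le C\bar c$. It tends to zero with $\bar c$, and none of the constants below grows when $\bar c$ is decreased.

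Abbreviate $\alpha=\alpha(\|w\|^2)$ and $b=2\alpha'(\|w\|^2)$. Then $0\le b\le\bar b$ for a constant $\bar b>0$. Equation (5) takes the form
$$\frac{dw}{ds}=(I-\alpha B)w+d_0,\qquad\|d_0\|\le C(\eta+e^{-s}).$$
Let $\xi$ be the derivative of $w(s)$ with respect to a component of $\hat w$, to $\log T$, or to $\log c$. Then $\|\xi(0)\|\le1$ and
$$\frac{d\xi}{ds}=(I-\alpha B)\xi-b\langle w,\xi\rangle Bw+E\xi+d,$$
where
$$E=\sigma\,\partial_yf+(\partial_uf+B)(\alpha I+b\,ww^\top),\qquad\|E\|\le C(\eta+e^{-s}).$$
In the three cases, $d$ equals $0$, $\sigma(\partial_yf)w$, and $\sigma(\partial_yf)w+\alpha(\partial_uf)w-f/c$, respectively. Thus $\|d\|\le C$.

*Step 2:* We remove the term containing $b$, which need not be dissipative. Define $\theta$ and $z$ by
$$\frac{d\theta}{ds}=b\langle w,\xi\rangle,\quad\theta(0)=0,\qquad z:=\xi+\theta Bw.$$
Since $B$ commutes with $I-\alpha B$, we obtain
$$\frac{dz}{ds}=(I-\alpha B)z+E(z-\theta Bw)+\theta Bd_0+d,\qquad \frac{d\theta}{ds}=b\langle w,z\rangle-b\langle w,Bw\rangle\theta .$$
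By (2), $\alpha\ge2$ and $b\ge0$, we have almost everywhere
$$\frac{d\|z\|}{ds}\le(1-2\beta)\|z\|+C(\eta+e^{-s})(\|z\|+|\theta|)+C,\qquad\frac{d|\theta|}{ds}\le\bar b\,\|z\|.$$
Therefore $W:=\|z\|+\beta|\theta|/\bar b$ satisfies
$$\frac{dW}{ds}\le(1-\beta+C\eta+Ce^{-s})W+C.$$
Decrease $\bar c$ until $C\eta\le\beta/2$. Grönwall's inequality gives $\|\xi(s)\|\le CW(s)\le Ce^{(1-\beta/2)s}$.

*Step 3:* The integrand in (12) and its derivatives with respect to $\hat w$, $\log T$ and $\log c$ are continuous and bounded by $Ce^{-\beta s/2}$. The claim follows by dominated convergence. ∎

Next, we allow the initial value to approach the boundary. Fix a unit vector $\hat v$, and let $L(r,T,c)$ be the integral cost for $\hat y=cTr\hat v$. Denote by $\hat u=c\,g(r)\hat v$ and $\hat a$ the initial values of $u$ and $a$.

**Lemma 5.** *Let (1) belong to $\mathcal S_q$. On $(r_-,1)\times(0,2H)\times(0,\bar c)$, the function $L$ is continuously differentiable and satisfies*
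$$\Bigl|\partial_rL-\frac{cT\,\ell(\hat y,\hat u)}{\hat a}\Bigr|+|T\partial_TL|+|c\,\partial_cL|\le C(L+c^2), \tag{13}$$
$$L\le Cc^2\Bigl(1+\int_{r_-}^rg(x)\,dx\Bigr). \tag{14}$$

*Proof.* *Step 1:* By (10), $x=\|w\|$ decreases strictly from $r$ to $r_-$ on a bounded $s$-interval. There we use $x$ as the independent variable. The triple $\zeta=(v,\log\sigma,\log c)$, with $v$ on the unit sphere, solves
$$\frac{d\zeta}{dx}=Z(x,\zeta):=\Bigl(-\frac{f-\langle v,f\rangle v}{xa},\ \frac ca,\ 0\Bigr),\qquad\zeta(r)=(\hat v,\log T,\log c),$$
where $f=f(y,u)$ and $y,u,a$ are given by (6). Since $d\tau=\sigma\,ds=-(c\sigma/a)\,dx$, we have
$$L=\int_{r_-}^r\omega(x,\zeta(x))\,dx+c^2\Lambda\bigl(r_-v(r_-),\sigma(r_-),c\bigr),\qquad\omega:=\frac{c\sigma\,\ell(y,u)}a. \tag{15}$$

*Step 2:* We bound $Z$ and $\omega$ uniformly in $x\in[r_-,1)$. Let $D$ denote the derivative with respect to $\zeta$ along a unit tangent vector, with $x$ fixed. By (6), $\|Dy\|\le C\|y\|$ and $\|Du\|\le Ck$. Since $g(x)\ge1$, we also have $c\le k\le\mu(k)$ and $\|y\|\le Ck$.

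Definition 1, (2), (8) and (10) give
$$c+\|f\|+\|Df\|\le C\bigl(\mu(k)+\|y\|(1+k)^q\bigr)\le C\mu(k)\le Ca,$$
and hence $|Da|\le Ca$. As $R$ is positive definite, $\ell\asymp k^2$ and $|D\ell|\le C\ell$. Consequently,
$$\|Z\|+\|DZ\|\le C,\qquad|D\omega|\le C\omega,\qquad\omega\le C\,\frac{ck^2}{\mu(k)}\le Cc^2g(x).$$
The last inequality and Lemma 4 prove (14).

*Step 3:* The derivatives of $\zeta(x)$ with respect to $r$, $\log T$ and $\log c$ solve the variational equation of $Z$. Their values at $x=r$ are $-Z(r,\zeta(r))$, $(0,1,0)$ and $(0,0,1)$. The interval $[r_-,r]$ has length less than one, so by Step 2 and Grönwall's inequality these derivatives are bounded by $C$.

Now differentiate (15). Differentiation under the integral contributes at most $C\int\omega\,dx\le CL$ in absolute value. The last summand contributes at most $Cc^2$ by Lemma 4. The derivative with respect to $r$ contains the additional boundary term $\omega(r,\zeta(r))=cT\ell(\hat y,\hat u)/\hat a$. This proves (13). ∎

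The boundary term motivates the definition
$$\Pi(u):=\frac{H\,\|u\|\,\langle u,Ru\rangle}{-\langle u,f(0,u)\rangle},\qquad u\ne0 .$$
Thus $\Pi(u)/H$ is the input cost per unit of distance that $u$ moves a small output toward the origin. By (2), $\Pi(u)\le C\|u\|$, and $\Pi(u)\asymp\|u\|$ if $q=1$. For system (3), unit vectors $v$ and $k>0$,
$$\Pi(kv)=\frac k{\kappa(v)},\qquad\kappa(v):=\frac{\langle v,Bv\rangle}{H\langle v,Rv\rangle}. \tag{16}$$

**Theorem 6.** *Let (1) belong to $\mathcal S_q$ and let $p\in(0,2)$. The following holds as $\rho=\|\hat y\|\to0$, $\hat y\neq 0$, uniformly in $t$ and in the direction of $\hat y$.*

*(i) $V(t,\hat y)=(\rho/H)^p(1+o(1))$. Feasible pairs with gap $o(\rho^p)$ satisfy $T\to H$, $\rho/(cT)\to1$ and $L=o(\rho^p)$.*

*(ii) For small $\rho$, every minimizer has $T=H$, and its initial input satisfies*
$$\Pi(\hat u)=p\,(\rho/H)^{p-1}(1+o(1)).$$

*(iii) If $q=1$, a minimizer exists for all small $\rho$.*

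*Proof.* Put $\lambda:=\rho/H$. We parametrize the pairs by $(r,T)\in(0,1)\times(0,H]$, where
$$c=\frac{\rho}{rT}>\lambda,$$
and write $j(r,T)$ for the cost.

*Step 1:* We show (i). Clearly $j>\lambda^p$. For fixed $r\in(r_-,1)$, (14) and $p<2$ give $j(r,H)/\lambda^p\to r^{-p}$. As $r$ may be taken arbitrarily close to one, $\inf j=\lambda^p(1+o(1))$.

Pairs with $j\le2\lambda^p$ have $cT\le2^{1/p}\rho$, so they are feasible for small $\rho$. Thus $V=\inf j$, and the outer funnel can be disregarded from now on.

If $j=\lambda^p(1+o(1))$, then $c>\lambda$ and $L\ge0$ force $c/\lambda\to1$ and $L=o(\lambda^p)$. Since $\lambda/c=r\cdot T/H$ and both factors are at most one, both tend to one.

*Step 2:* We compute the derivatives of $j$. For $r>r_-$ and $c<\bar c$, the chain rule and (13) yield
$$\partial_rj=\frac{cT}H\,\Theta\,\Pi(\hat u)-\frac{pc^p}r+O(L+c^2),\qquad T\partial_Tj=-pc^p+O(L+c^2), \tag{17}$$
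where
$$\Theta:=\frac{\ell(\hat y,\hat u)}{\langle\hat u,R\hat u\rangle}\cdot\frac{-\langle\hat v,f(0,\hat u)\rangle}{\hat a}.$$
By (2), (9) and $\|\hat y\|/\|\hat u\|\le H/g(r)$, we have $\Theta\ge\frac23$ and $\Theta=1+O(c+1/g(r))$.

*Step 3:* We show (ii). At a minimizer, Step 1 gives $L+c^2=o(c^p)$, $r\to1$ and $\Theta\to1$. Hence $\partial_Tj<0$ for small $\rho$, which forces $T=H$. Since $r$ ranges over an open interval, $\partial_rj=0$. Dividing the first equation in (17) by $c$ gives the claim.

*Step 4:* We show (iii). The sublevel set
$$\Sigma:=\{(r,T)\mid j(r,T)\le(\lambda/r_+)^p\}$$
is nonempty for small $\rho$. On $\Sigma$ we have $\lambda<c\le\lambda/r_+$, $r\ge r_+$, $T\ge r_+H$ and $L\le C\lambda^p$. For $q=1$, (17) therefore gives
$$\partial_rj\ge\frac{\lambda\|\hat u\|}{C}-C\lambda^p\qquad\text{on }\Sigma. \tag{18}$$
As $\|\hat u\|\ge\lambda g(r)$, there is $\bar r=\bar r(\rho)\in(r_+,1)$ such that $\partial_rj>0$ on $\Sigma\cap\{r\ge\bar r\}$. Starting from a point of $\Sigma$ with $r>\bar r$, we can thus decrease $r$ to $\bar r$ while lowering the cost and remaining in $\Sigma$. So $\inf j$ equals the minimum of the continuous function $j$ on $[r_+,\bar r]\times[r_+H,H]$. ∎

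For $p=1$, statement (ii) has a simple interpretation. Narrowing the initial funnel by a small amount $d$ saves $d/H$ in the penalty $c$. In exchange, the output must be pushed a further distance $d$ at the peak input, which costs $d\,\Pi(\hat u)/H$. The two balance at $\Pi(\hat u)=1$, however small the output is.

We now turn to the closed loop.

**Theorem 7.** *Let (1) belong to $\mathcal S_q$, let $p\in(0,2)$, and let $\varepsilon(\rho)=o(\rho^p)$. There is $\delta>0$, independent of $h$, such that Algorithm 3 has the following properties.*

*(i) If $0<\rho_i<\delta$, then the run does not terminate, and, for $\tau\in(0,h)$,*
$$\|y(t_i+\tau)\|\le\Bigl(1-\frac\tau H\Bigr)\rho_i,\qquad\|u(t_i+\tau)\|\le\min\Bigl\{\|u(t_i)\|,\frac{C\rho_i}\tau\Bigr\}. \tag{19}$$
*If $q=1$ or $\varepsilon>0$, a run exists for every initial value with $0<\|y(0)\|<\delta$.*

*(ii) Along every non-terminating run, $y(t)\ne0$ for all $t$, and $e^{t/H}\|y(t)\|$ is bounded.*

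*(iii) Let $q=1$ and let the optimization be exact. Along every non-terminating run, $\|u(t_i)\|\asymp\rho_i^{\,p-1}$ for large $i$. Thus the input is unbounded if $p<1$, is bounded but does not tend to zero if $p=1$, and tends to zero exponentially if $p>1$. For system (3),*
$$u(t_i)=p\Bigl(\frac{\rho_i}H\Bigr)^{p-1}\bigl(\kappa(v_i)+o(1)\bigr)v_i,\qquad v_i=\frac{y(t_i)}{\rho_i}. \tag{20}$$

*Proof.* *Step 1:* We show (i). If $T_i>h$ and $\rho_i>0$, then $y\neq0$ on $[t_i,t_{i+1}]$. Indeed, the closed loop has a $\mathcal C^1$ right-hand side there, and $y\equiv0$ is a solution.

By Theorem 6(i), we can choose $\delta$ such that, for $0<\rho<\delta$, every pair with gap at most $\varepsilon(\rho)$ has $T>H/2\ge h$, $r>r_-$ and $c<\bar c$. Then (19) follows from (7) and $T_i\le H$. In particular, $0<\rho_{i+1}<\delta$, and by induction the run does not terminate.

A pair with the required gap exists if $\varepsilon>0$. For $q=1$ it exists by Theorem 6(iii), after decreasing $\delta$.

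*Step 2:* We show that $y\in L^2(\mathbb R_{\ge0};\mathbb R^m)$ along every non-terminating run. As in [1, Lem. 6], condition (11) gives
$$J(\hat y_i,c_i,T_i)=\int_{t_i}^{t_{i+1}}\ell(y,u)\,dt+J(\hat y_{i+1},c_i,T_i-h)\ge\int_{t_i}^{t_{i+1}}\ell(y,u)\,dt+J(\hat y_{i+1},c_{i+1},T_{i+1}).$$
Summing over $i$ shows $u\in L^2$. By (4), $\|u\|\ge2c_i\|w\|\ge2\|y\|/H$, so $y\in L^2$.

*Step 3:* We show (ii). Note that $(1+k)^q\le2^q+2\mu(k)$ for $k\ge0$. With $k=\|u\|$ and $0<\|y\|\le\beta/(2M)$, we obtain
$$\frac{d}{dt}\|y\|\le-\beta\mu(k)+M\|y\|(1+k)^q\le2^qM\|y\|.$$
By Step 2, $\|y(t)\|$ takes arbitrarily small values. By the last estimate, a sufficiently small value grows by at most the factor $e^{2^qMh}$ until the next sampling time. Hence $0<\rho_i<\delta$ for some $i$. Iterating (19) gives $\|y(t)\|\le e^{-(t-t_i)/H}\rho_i$ for all $t\ge t_i$.

*Step 4:* Since $\rho_i\to0$, Theorem 6(ii) applies for large $i$. Together with $\Pi(u)\asymp\|u\|$, (16) and (19), it yields (iii). ∎

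By (19), the peaks become arbitrarily narrow. This is why they are compatible with finite closed-loop costs. Next, we determine how accurate the optimizer has to be in order to produce them.

**Theorem 8.** *Let (1) belong to $\mathcal S_q$, let $p=1$, let $\alpha$ be the standard gain, and let $\varepsilon(\rho)=o(\rho)$.*

*(i) Every non-terminating run satisfies, for large $i$,*
$$\|u(t_i)\|\ge\frac{\rho_i^2}{C\,(\rho_i^2+\varepsilon(\rho_i))}.$$
*In particular, $\liminf_{i\to\infty}\|u(t_i)\|>0$ if $\varepsilon(\rho)=O(\rho^2)$.*

*(ii) Let $\varepsilon(\rho)=o(\rho^2)$. Along every non-terminating run, each accumulation point $u^*$ of $(u(t_i))$ is nonzero and satisfies $\Pi(u^*)=1$. If this equation has no solution, then $\|u(t_i)\|\to\infty$. If $q=1$, then the input is bounded and $\Pi(u(t_i))\to1$, so (20) remains valid for system (3).*

*(iii) Let $\varepsilon(\rho)/\rho^2\to\infty$ as $\rho\to0$. For every sufficiently small $y(0)\neq0$, there is a non-terminating run with $\|u(t_i)\|\le C\rho_i^2/\varepsilon(\rho_i)$ for large $i$. Along this run, $u(t)\to0$.*

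*Proof.* In Steps 1–4, we consider any sequence $\hat y_i=\rho_iv_i\to0$ with $\rho_i>0$ and $\|v_i\|=1$, and any feasible pairs with gap at most $\varepsilon(\rho_i)$. By Theorem 7(ii), this covers all non-terminating runs. We use the notation of the proof of Theorem 6 and omit the index on $\lambda$, $j$ and $\Sigma$.

*Step 1:* We reduce to $T_i=H$. By Theorem 6(i), $r_i\to1$ and $T_i\to H$. At every $T\in[T_i,H]$ with $j(r_i,T)\le j(r_i,T_i)$, we have $L\le j(r_i,T_i)-\lambda=o(\lambda)$. For large $i$, (17) then gives $\partial_Tj<0$ at all such $T$. Hence $j(r_i,H)\le j(r_i,T_i)$.

Passing from $(r_i,T_i)$ to $(r_i,H)$ thus does not increase the gap, and it multiplies the initial input by $T_i/H\to1$. So we may assume $T_i=H$.

*Step 2:* We use the input norm as the parameter. For $T=H$ and the standard gain,
$$k:=\|\hat u\|=\frac{2\lambda}{1-r^2},\qquad\frac{dr}{dk}=\frac{\lambda}{rk^2}.$$
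Set $\Phi(k):=j(r(k),H)$, and let $k_i$ correspond to $r_i$. Then $k_i/\lambda\to\infty$.

Fix $K>0$. For $r(k)>r_-$ and $k\le K$, (14) gives $L\le C\lambda^2(1+\log(K/\lambda))=o(\lambda)$. Therefore (17) yields
$$\Phi'(k)=\frac{\lambda^2}{k^2}\bigl(\Pi(kv_i)-1+o(1)\bigr), \tag{21}$$
uniformly on intervals $[\underline k_i,K]$ with $\underline k_i/\lambda\to\infty$.

*Step 3:* We show (i). Choose $k_->0$ such that $\Pi(u)\le\frac14$ for $0<\|u\|\le k_-$. If $k_i<k_-$ and $i$ is large, then (21) gives
$$\varepsilon(\rho_i)\ge\Phi(k_i)-\Phi(k_-)\ge\frac{\lambda^2}2\Bigl(\frac1{k_i}-\frac1{k_-}\Bigr).$$
Hence $1/k_i\le1/k_-+2H^2\varepsilon(\rho_i)/\rho_i^2$. This inequality also holds if $k_i\ge k_-$.

*Step 4:* We show (ii). Suppose $k_iv_i\to k^*v^*$ along a subsequence, where $\|v^*\|=1$. By Step 3, $k^*>0$. For every fixed $k>0$, (21) gives
$$-\frac{\varepsilon(\rho_i)}{\lambda^2}\le\frac{\Phi(k)-\Phi(k_i)}{\lambda^2}\longrightarrow\int_{k^*}^k\frac{\Pi(xv^*)-1}{x^2}\,dx .$$
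The left-hand side tends to zero. So the integral is nonnegative for all $k>0$, which forces $\Pi(k^*v^*)=1$. If this equation has no solution, there is no accumulation point, and $k_i\to\infty$.

Now let $q=1$. By (18), there is a constant $k_+$ such that $\Phi'(k)\ge\lambda^2/(Ck)$ whenever $k\ge k_+$ and $(r(k),H)\in\Sigma$. For large $i$, we have $(r_i,H)\in\Sigma$. If $k_i>k_+$, then decreasing $k$ from $k_i$ to $k_+$ lowers the cost and does not leave $\Sigma$. Thus
$$\varepsilon(\rho_i)\ge\Phi(k_i)-\Phi(k_+)\ge\frac{\lambda^2}{C}\log\frac{k_i}{k_+}.$$
So $(k_i)$ is bounded, and $\Pi(k_iv_i)\to1$ follows from the first part of this step. The input between sampling times is bounded by (19).

*Step 5:* We show (iii). For $T=H$, $r>r_-$ and small $\rho$, (17) implies $\partial_rj\ge-Cj$. Since $1-r(k)\le2\lambda/k$, integration gives
$$\Phi(\tilde k)\ge\Phi(k)\Bigl(1-\frac{C\lambda}k\Bigr)\qquad\text{for }\tilde k\ge k,\ r(k)>r_-. \tag{22}$$
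Put $k:=A\rho^2/\varepsilon(\rho)$, with a constant $A$ to be fixed. As $\rho\to0$, we have $k\to0$ and $k/\lambda\to\infty$. By Step 2, $\Phi(k)\le2\lambda$ for small $\rho$, so this pair is feasible.

Apply Steps 1 and 3 with the tolerance $\rho^2$. For small $\rho$, they provide $\tilde k\ge1/C>k$ with $\Phi(\tilde k)\le V+\rho^2$. By (22),
$$\Phi(k)-V\le\rho^2+\frac{C\rho^2}k=\rho^2+\frac CA\,\varepsilon(\rho),$$
where $C$ does not depend on $A$. For $A=2C$ and small $\rho$, the gap is at most $\varepsilon(\rho)$.

In each step of Algorithm 3, select the cheaper of this pair and the shifted pair. By Theorem 7, this defines a non-terminating run with $\rho_i\to0$. The shifted pair costs more than $\rho_i/(H-h)$, which exceeds $V+\varepsilon(\rho_i)$ for large $i$. From then on it is not selected, and $\|u(t_i)\|=A\rho_i^2/\varepsilon(\rho_i)\to0$. By (19), $u(t)\to0$. ∎

Finally, we let the step size tend to zero, so that the peaks merge. For system (3), consider the unit-vector control system
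$$\dot z=S(z):=-\kappa\Bigl(\frac z{\|z\|}\Bigr)B\frac z{\|z\|},\qquad z(0)=\hat v,\quad\|\hat v\|=1. \tag{23}$$
Since $\frac d{dt}\|z\|\le-1/C$, the solution reaches zero in finite time. We continue it by zero.

**Theorem 9.** *Consider system (3) with $p=1$ and exact optimization. Let $y_{\rho,h}$ be the output of any run of Algorithm 3 with step size $h$ and initial value $\rho\hat v$. Then, with $H$ fixed,*
$$\lim_{\rho\to0}\ \limsup_{h\to0}\ \sup_{t\ge0}\Bigl\|\frac1\rho\,y_{\rho,h}(\rho t)-z(t)\Bigr\|=0 .$$

*Proof.* Write $y=y_{\rho,h}$ and $\tilde z(t)=y(\rho t)/\rho$. Fix $\eta\in(0,\frac12)$, and define $t_\eta$ by $\|z(t_\eta)\|=2\eta$. The map $S$ is homogeneous of degree zero and Lipschitz continuous on $\{\|z\|\ge\eta\}$.

*Step 1:* By Theorems 6 and 7, for small $\rho$ and all $h$ we have $T_i=H$, $\|y\|\le\rho$ and $\|u\|+\|\dot y\|\le C$. Moreover, by Theorem 6(ii) and (16),
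$$\|f(y(t_i),u(t_i))-S(y(t_i))\|\le\gamma(\rho),$$
where $\gamma(\rho)\to0$ as $\rho\to0$, and $\gamma$ does not depend on $i$ or $h$.

*Step 2:* Suppose $\|y(t)\|\ge\eta\rho$ for some $t\in[t_i,t_{i+1})$. Then $\rho_i\ge\eta\rho$ by (19). Hence $c_i\ge\eta\rho/H$ and $g(r_i)=\|u(t_i)\|/c_i\le C/(\eta\rho)$.

On $[t_i,t]$, the variable $w$ therefore stays in a ball whose radius is less than one and does not depend on $h$. Its time derivative $(w+f/c_i)/(H-\tau)$ is bounded independently of $h$, because $\tau\le H/2$. It follows that
$$\|u(t)-u(t_i)\|+\|y(t)-y(t_i)\|\le C_{\eta,\rho}\,h .$$
Together with Step 1, this gives, almost everywhere on $\{\|\tilde z\|\ge\eta\}$,
$$\Bigl\|\frac{d\tilde z}{dt}-S(\tilde z)\Bigr\|\le\gamma(\rho)+C_{\eta,\rho}\,h.$$

*Step 3:* By Grönwall's inequality, $\|\tilde z-z\|\le C_\eta(\gamma(\rho)+C_{\eta,\rho}h)$ on $[0,t_\eta]$ as long as $\|\tilde z\|\ge\eta$. Choose first $\rho$ and then $h$ so small that this bound is less than $\eta$. Since $\|z\|\ge2\eta$ on $[0,t_\eta]$, the bound then holds on the whole interval.

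At the last sampling time $t_i\le\rho t_\eta$, we have $\rho_i\le3\eta\rho+Ch\le4\eta\rho$ for small $h$. By (19), $\|\tilde z(t)\|\le4\eta$ for $t\ge t_\eta$, while $\|z(t)\|\le2\eta$ there. So the supremum is at most $6\eta$. As $\eta$ was arbitrary, the proof is complete. ∎

## 5 Examples

**The integrator.** In this case, (20) can be checked by hand. Let $\dot y=-u$ be scalar, with $Q=0$, $p=1$, $\psi\equiv\infty$ and the standard gain. Equation (5) becomes
$$\frac{dw}{ds}=-\frac{w(1+w^2)}{1-w^2},$$
so $e^{s}w/(1+w^2)$ is constant. Substituting this in (12) gives
$$j(r,T)=\frac1T\Bigl(\frac\rho r+R\rho^2\,\Gamma(r)\Bigr),\qquad\Gamma(r)=\frac{(1+r^2)\operatorname{artanh}r-r}{r^3}.$$
For every $\rho>0$, a minimizer exists and has $T=H$. Hence no run that uses minimizers terminates.

The optimal $r$ solves $R\rho\,r^2\Gamma'(r)=1$, and $\Gamma'(r)\sim2/(1-r^2)$ as $r\to1$. Thus, from every nonzero initial value,
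$$|u(t_i)|=\frac{2\rho_i}{H(1-r_i^2)}\longrightarrow\frac1{HR}.$$

**The example of [1].** Consider
$$\dot y=F(y)-u,\qquad F(y)=\begin{pmatrix}y_1^2+y_1\\y_2^2+y_1\end{pmatrix},$$
with $Q=I_2$, $R=0.2\,I_2$, $H=5$, $h=0.25$, $\psi\equiv\infty$ and the standard gain. Here $\kappa\equiv1$.

Let $p=1$ and $\varepsilon(\rho)=o(\rho^2)$. Along every non-terminating run, eventually $\rho_{i+1}\le0.95\,\rho_i$, while
$$\max_{t\in[t_i,t_{i+1})}\|u(t)\|\longrightarrow1 .$$
With $p=\frac32$ and exact optimization, the same contraction holds. The peaks then equal $\frac32\sqrt{\rho_i/5}\,(1+o(1))$ and decay exponentially.

**A cubic actuator.** Keep these data and $p=1$, but consider
$$\dot y=F(y)-(1+\|u\|^2)u .$$
This system belongs to $\mathcal S_3$ and to the system class of [1]. We have
$$\Pi(u)=\frac{\|u\|}{1+\|u\|^2}\le\frac12 .$$
By Theorem 6(ii), the optimization problem has no minimizer for small $\hat y\ne0$. For any positive tolerance $\varepsilon(\rho)=o(\rho^2)$, runs from small nonzero initial values exist. By Theorems 7 and 8(ii), along each of them $y(t)\to0$ exponentially while $\|u(t_i)\|\to\infty$. So the input bound for a single funnel [4] does not carry over to the MPFC closed loop.

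## 6 Conclusion and Outlook

For systems in $\mathcal S_q$ and a positive definite input weight, we described accurately optimized MPFC near the equilibrium. The penalty on the slope dominates the quadratic costs, so the optimizer places the funnel boundary just outside the current output. This yields exponential decay of the output.

For control-affine systems and exact optimization, it also produces input peaks of explicit, non-vanishing height along every non-terminating run. Replacing the penalty $c$ by $c^p$ with $1<p<2$ makes these peaks decay and preserves the guaranteed output rate.

The analysis does not cover unknown control directions, singular input weights, or outer funnels that shrink to zero. For systems of higher relative degree, it would be interesting to know which exponent separates unbounded from vanishing inputs.
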